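# Balanced Concatenation Networks and the Price of Spare Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks that fit noisy labels exactly can still predict well, and the credit usually goes to the training algorithm. We ask when the architecture alone can be responsible, in the sense that *every* exact fit generalizes. For nonparametric regression we answer this up to constants, over all architectures.

Let $\rho$ be the minimax rate for $n$ samples. Among all models that can fit $N\ge n$ noisy samples, the least possible risk of the worst interpolant has order
$$\min\Big\{1,\ \rho+\frac{s^2}{\ln(e+s^2/\rho)}\Big\},\qquad s=\ln\frac Nn .$$
If the noise level is unknown, the denominator disappears. We also give an explicit network, with unconstrained weights and no penalty, in which *every local minimum fits the noisy data exactly and is minimax optimal*. Finally, for any architecture and any norm under which the cost of fitting random labels grows polynomially, we show that interpolants within a factor $1+\eta$ of the least norm can have excess risk of order $\eta^2$.

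## 1. Introduction

Deep neural networks are often trained until the loss
$$L(f)=\frac1n\sum_{i=1}^n\big(f(x_i)-y_i\big)^2,\qquad y_i=f_0(x_i)+\sigma Z_i,\tag{1}$$
is zero. Here the inputs $x_i\in[0,1]^d$ are drawn independently from a distribution $P$, and the $Z_i$ are independent standard Gaussians. If $f_0$ is $\beta$-smooth, the best squared error that any estimator can guarantee has order $\rho=n^{-2\beta/(2\beta+d)}$ (Stone, 1982). Training can fail in two ways: it may stop at a poor local minimum, or it may reach an exact fit that predicts badly.

Xie et al. (2020) proposed to exclude both failures through the architecture. For their Maximum-and-Concatenation Networks (MCN), they state that depth drives the training error of all local minima to zero, and, in their Theorem 4, that any exact fit attains the rate $\rho$. Such a network would need no implicit bias from its optimizer. Earlier work does not settle whether one can exist:

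- Minimax optimal interpolants are known (Belkin et al., 2019; Chhor et al., 2022). Each is selected by a particular rule, and the results say nothing about other exact fits.
- Bounds for all interpolants in a norm ball are known for Gaussian linear models (Zhou et al., 2020; Koehler et al., 2021). They give consistency, but not nonparametric minimax rates.
- The arguments against explanations by model class mostly concern particular networks, norms or distributions (Zhang et al., 2017; Nagarajan & Kolter, 2019; Bartlett & Long, 2021). They do not determine what the best possible class can do.

We show that the answer is governed by *spare capacity*: how many more noisy samples the model could have fitted. Our contributions are as follows.

- We determine the optimal risk of the worst interpolant at every capacity $N\ge n$ (Theorem 1). All exact fits can be minimax optimal if and only if $N-n=O(n^{(\beta+d)/(2\beta+d)})$. In particular, the rate stated by Xie et al. fails for any MCN large enough to fit $2n$ samples.
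- We show that their goal is nevertheless attainable. We introduce Balanced Concatenation Networks (BCN), prove a minimax generalization bound that holds for all weights at once (Theorem 2), and give a BCN whose local minima all interpolate and are all minimax optimal (Theorem 3).
- We prove that controlling a norm up to a fixed factor cannot guarantee consistency of interpolation, provided the cost of fitting noise grows polynomially (Theorem 4). This holds for every architecture and input distribution.

## 2. Model and Setting

### 2.1 Balanced Concatenation Networks

Suppose a network fits the data by adding narrow corrections to a smooth function $g$. If $g$ is too low on some region, the upward corrections there must outweigh the downward ones. A network that has no room for this imbalance can fit the data only when $g$ is accurate.

We use three nested partitions of $[0,1]^d$. Put $r=\lceil\beta\rceil-1$ and fix a capacity $N\ge n$.

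- **Cubes** have side $h=1/\lceil n^{1/(2\beta+d)}\rceil$. Let $\mathcal G$ be the set of functions $g$ with $\|g\|_\infty<2$ that are polynomials of degree at most $r$ on each cube. By Taylor's theorem, every target is within $b=C_0h^\beta$ of such a function in the supremum norm, where $C_0=C_0(d,\beta)$.
- **Cells** $Q$ divide each cube into $\kappa^d$ congruent parts. A polynomial $u$ of degree at most $r$ satisfies $\sup|\nabla u|\le Ch^{-1}\sup|u|$ on a cube. So we can fix $\kappa=\kappa(d,r)$ such that every such $u$ has, on some cell, constant sign and $|u|\ge\frac12\sup|u|$. Let $K$ be the total number of cells.
- **Sites** $z$ divide each cell into congruent parts of volume between $2^{-d}N^{-4}$ and $N^{-4}$. We identify a vector $v=(v_z)$ with the function equal to $v_z$ on site $z$.

A BCN concatenates a coarse branch and a fine branch, and outputs
$$f=g+v,\qquad g\in\mathcal G,\quad v\in\mathcal V .$$
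The set $\mathcal V$ enforces balance. We use two versions.

**Budgeted BCN.** Let $\psi\ge0$ be nondecreasing with $\psi(0)=0$. Put $\mu=\mathbb E\psi(Z+b)$ and $\nu=\mathbb E\psi(Z+b)^2$, where $Z$ is standard Gaussian. Then $\mathcal V$ is defined by
$$|v|_2^2<200N,\qquad \sum_{Q,\pm}\Big(\sum_{z\subset Q}\psi(\pm v_z)-NP(Q)\mu\Big)_+^2<100N\nu .\tag{2}$$
Each cell has one budget for upward corrections and one for downward corrections, and the total overrun is limited.

**Pooled BCN.** Here $N=n$, and the definition does not involve $P$. Let $C_*$ be a large constant, and put
$$B=n\sqrt{2/\pi}+C_*(\sqrt n+K),\qquad I_Q(v)=\sum_{z\subset Q}v_z .$$
The parameter $\theta=(g,v)$ consists of arbitrary polynomial coefficients and an arbitrary vector $v$. It passes through one normalization layer:
$$f_\theta=\frac{g+v}{1+\gamma(\theta)},\qquad \gamma(\theta)=\max\Big\{\frac{\|g\|_\infty}2,\ \frac{|v|_1}B,\ \Big(\frac{\sum_QI_Q(v)^2}{C_*n}\Big)^{1/2}\Big\}.\tag{3}$$
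The map $\theta\mapsto\theta/(1+\gamma(\theta))$ is a homeomorphism onto the open convex set $\{\gamma<1\}$. So this network computes exactly the functions $g+v$ with $\gamma(g,v)<1$.

### 2.2 Setting

The target lies in the Hölder ball $\mathcal H^\beta$. That is, its partial derivatives of orders $0,\dots,r$ are bounded by 1, and those of order $r$ are $(\beta-r)$-Hölder with constant 1. The distribution $P$ is fixed and has a density between $p_{\min}>0$ and $p_{\max}$. We write $\|\cdot\|$ for the $L^2(P)$ norm. The noise level is either *known* ($\sigma=1$) or *unknown* ($\sigma\in[1,2]$).

Constants, including those in $\lesssim$ and $\asymp$, depend only on $d,\beta,p_{\min},p_{\max}$, and $n$ exceeds such a constant. Thus
$$b\lesssim\sqrt\rho,\qquad b<1,\qquad K\asymp n\rho,\qquad nP(Q)\asymp1/\rho .$$

A *model* is any set $\mathcal F$ of measurable functions chosen before the data are seen. It may depend on $n$, $N$ and $P$, and it may incorporate any constraint on the weights. We say that $\mathcal F$ **fits $N$ samples** if, for every admissible $(f_0,\sigma)$, some member of $\mathcal F$ interpolates an $N$-sample with probability at least $0.9$. For an $n$-sample $S_n$, define
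$$R_n(\mathcal F)=\sup_{f_0,\sigma}\ \mathbb E\,\sup\big\{\|f-f_0\|^2:\ f\in\mathcal F\text{ interpolates }S_n\big\},$$
$$R^*(n,N)=\inf\big\{R_n(\mathcal F):\ \mathcal F\text{ fits }N\text{ samples}\big\}.$$
An empty supremum is zero. If measurability fails, hypotheses are read with inner probability, and conclusions of lower bounds with outer probability or expectation.

## 3. Main Results

Complete proofs are in Appendix A.

### 3.1 Effects of Capacity

Put $s=\ln(N/n)$ and
$$\Delta^2=\begin{cases}\rho+\dfrac{s^2}{\ln(e+s^2/\rho)}&\text{if the noise level is known},\\[2mm] \rho+s^2&\text{if it is unknown}.\end{cases}$$

**Theorem 1 (Price of Spare Capacity).** *For all $N\ge n$,*
$$R^*(n,N)\asymp\min\{1,\Delta^2\}.$$
*The upper bound is attained by the budgeted BCN. For known noise take $\psi(u)=\max\{u-t,0\}$ with $t=\sqrt{\ln(\Delta^2/\rho)}$. For unknown noise take $\psi(u)=\mathbf 1\{u>0\}$.*

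*Proof Sketch.* For the upper bound, an error of size $a$ in $g$ multiplies the demand on one budget by at least $e^{ca(1+t)}$, while the budget has room only for a factor $e^s$.

For the lower bound, we hide an $n$-sample from one target inside an $N$-sample from another. Any function that fits the larger sample also fits the smaller, and it cannot be close to both targets. Moderate labels can be hidden by adding points, but extreme labels cannot. We therefore keep the extreme labels and draw the second target from the posterior given only those labels. ∎

The theorem gives the following thresholds.

| | Known noise level | Unknown noise level |
|---|---|---|
| All exact fits can be minimax optimal iff | $N-n=O(n^{\frac{\beta+d}{2\beta+d}})$ | $N-n=O(n^{\frac{\beta+d}{2\beta+d}})$ |
| All exact fits can be consistent iff | $\ln(N/n)=o(\sqrt{\ln n})$ | $N/n\to1$ |
| Order of $R^*(n,2n)$ | $1/\ln n$ | $1$ |

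**Remark 1.** Pure noise corresponds to $f_0=0$. So a model can be able to memorize $100n$ random labels while all its interpolants of $n$ samples are consistent. Fitting random labels does not by itself rule out an explanation by model class. Being able to fit $n^{1.01}$ samples does.

**Remark 2.** A sufficiently large MCN fits $2n$ samples, so its worst interpolant has risk at least $c/\ln n$. The same holds for any constrained version that still fits $2n$ samples. The conclusion of Xie et al. (2020, Theorem 4) therefore needs a further hypothesis.

### 3.2 Generalization Bound

At capacity $N=n$, the guarantee extends from exact fits to all weights.

**Theorem 2 (Uniform Bound).** *Let $\sigma=1$, and let $\mathcal F$ be the budgeted BCN with $N=n$ and $\psi(u)=\max\{u,0\}$. Then $\mathcal F$ fits $n$ samples, and for every $f_0\in\mathcal H^\beta$,*
$$\mathbb E\,\sup_{f\in\mathcal F}\big(\|f-f_0\|^2-C\,L(f)\big)_+\le C\rho .$$

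The left side involves the *excess* risk and the *raw* training loss. Thus any algorithm that drives the loss down to $O(\rho)$, far below the noise level, is minimax optimal.

### 3.3 No Bad Local Minima

The pooled BCN has both properties sought by Xie et al., and it needs only bounds on the input density.

**Theorem 3 (All Local Minima Are Optimal).** *Let $\sigma=1$ and let $C_*$ be large enough. Consider the unconstrained, unregularized loss $\theta\mapsto L(f_\theta)$ of the network (3). For every $f_0\in\mathcal H^\beta$ and every input density between $p_{\min}$ and $p_{\max}$:*

1. *With probability at least $1-1/n$, every local minimum has zero loss.*
2. *With probability at least $0.9$, parameters of zero loss exist, and every other parameter is joined to one of them by a bounded continuous path on which the loss strictly decreases.*
3. *$\mathbb E\,\sup\{\|f_\theta-f_0\|^2:\theta\text{ is a local minimum}\}\lesssim n^{-2\beta/(2\beta+d)}$.*

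Enlarging $C_*$ replaces $0.9$ by any fixed number below 1.

### 3.4 Effects of Norm Control

Standard networks have far more capacity than Theorem 1 allows. The usual response is to consider only interpolants of small norm. We now show how precise that restriction must be.

In this subsection the input space and $P$ are arbitrary, and $\sigma=1$. A *complexity measure* is any map $\Omega$ from functions to $[0,\infty]$ with $\Omega(\lambda f)=\lambda\Omega(f)$ for $\lambda>0$. Examples are kernel norms, $\ell_p$ norms of coefficients, and the least path norm or product of layer norms among networks computing $f$. Let $\Omega^*(S)$ be the infimum of $\Omega$ over interpolants of $S$. Let $S^0_m$ denote an $m$-sample with pure noise labels.

**Condition 1.** *For some $n\ge100$, $N\ge16n$, $A\ge0$ and $B_0>0$,*
$$\Pr\{\Omega^*(S^0_n)\ge B_0\}\ge0.9,\qquad \Pr\{\Omega^*(S^0_N)\le(N/n)^AB_0\}\ge0.9 .$$

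For example, suppose that $m^{-k}\le\Omega^*(S_m^0)\le m^k$ with probability $0.9$ for all large $m$. Then the condition holds for all large $n$, with $N=n^2$ and $A=3k$.

**Theorem 4 (Nearly Minimal Norm Is Not Enough).** *Assume Condition 1. Let $\eta\in(0,1]$, and let $\varphi$ be any measurable function with $|\varphi|\le1$. There are a size $m\in[n,N]$ and a target $f_0=a\varphi$, with $a\in[0,\frac14]$, such that with probability at least $1/8$ the sample $S_m$ has an interpolant $f$ satisfying*
$$\Omega(f)\le(1+\eta)\,\Omega^*(S_m)\qquad\text{and}\qquad\|f-f_0\|\ge\frac{\eta\,\|\varphi\|}{40A+10}.$$

**Remark 3.** Consider a bound $\|f-f_0\|^2\le U(\Omega(f),S)$ that holds for all interpolants with probability $15/16$, for each such target and size. Suppose $U$ is nondecreasing in its first argument and $U(2u,S)\le\lambda U(u,S)$, as for any polynomial in the norm with nonnegative coefficients. Take $\eta=1$ in Theorem 4. For some target and size, with probability at least $1/16$,
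$$U(\Omega^*(S_m),S_m)\ge\frac{\|\varphi\|^2}{\lambda(40A+10)^2}.$$
So no such bound can prove consistency, even for the interpolant of least norm.

### 3.5 Discussions

The lower bounds apply to all architectures, but they concern the worst interpolant. They do not contradict benign overfitting by a specific algorithm. They show that, when there is substantial spare capacity, a proof must use precise information about which fit is selected.

The upper bounds use purpose-built networks. A BCN has fixed hidden units and polynomially many weights, and it depends on $\beta$. The budgeted version uses the cell probabilities $P(Q)$, and the pooled version uses the noise level. The loss in Theorem 3 is convex after a change of variables. We make no positive claim about standard architectures.

## 4. Conclusion

An architecture alone can make every local minimum an exact fit and every exact fit minimax optimal. It can do so only if its capacity is within $O(n^{(\beta+d)/(2\beta+d)})$ of the sample size, and Theorem 1 gives the cost of any excess. Under polynomial growth, controlling a norm up to a fixed factor does not avoid such a cost.

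## A. Appendix

### A.1 Preliminaries

Let $g_0\in\mathcal G$ satisfy $\|g_0-f_0\|_\infty\le b$. We write $i\in Q$ when $x_i\in Q$, and $n_Q$ for the number of such indices.

Each site has probability at most $N^{-3}$. Hence $N$ samples occupy distinct sites except with probability $1/N$. Also, in both versions of BCN, $\|v\|^2\le N^{-3}|v|_2^2\lesssim1/n$. In particular every member $f$ satisfies $\|f-f_0\|\lesssim1$.

Let $\mathcal E$ be the event that the $n$ samples occupy distinct sites and that $nP(Q)/2\le n_Q\le2nP(Q)$ for all $Q$. By the Chernoff bound,
$$\Pr(\mathcal E^c)\le1/n+2Ke^{-c/\rho}\lesssim\rho .$$
So for each upper bound it suffices to control $\|g-f_0\|^2$ on $\mathcal E$.

For $g\in\mathcal G$, define the one-sided errors
$$a_Q^\pm=\max\Big\{0,\ \inf_{x\in Q}\pm(f_0-g)(x)\Big\}\in[0,3].$$
Apply the defining property of cells to $g_0-g$. Each cube contains a cell for which, with one of the two signs, $\sup_{\rm cube}|g-g_0|\le2a_Q^\pm+2b$. Therefore
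$$\|g-g_0\|^2+\|g-f_0\|^2\lesssim\rho+\frac1K\sum_{Q,\pm}(a_Q^\pm)^2.\tag{4}$$

### A.2 Proof of Theorem 1: Upper Bound

**The model fits $N$ samples.** Suppose the samples occupy distinct sites. Take $g=g_0$, put $y_i-g_0(x_i)$ on the site of $x_i$, and put zero on the other sites.

The sum of squared residuals has mean at most $5N$. So the first constraint in (2) fails with probability at most $1/40$. For both choices of $\psi$,
$$\sum_{z\subset Q}\psi(\pm v_z)\le\sum_{i\in Q}\psi(\pm\sigma Z_i+b)\le\sum_{i\in Q}\psi(\pm Z_i+b).$$
The last sum has mean $NP(Q)\mu$ and variance at most $NP(Q)\nu$. By Markov's inequality, the second constraint fails with probability at most $1/50$. The total failure probability is at most $1/40+1/50+1/N<0.1$.

**Every fit is accurate.** Put $m_1(a)=\mathbb E\psi(\sigma Z+a)$ and $m_2(a)=\mathbb E\psi(\sigma Z+a)^2$.

**Claim 1.** *There are constants $c>0$ and $C_1\ge1$ such that $\mu^2/\nu\ge c\rho/\Delta^2$ and, for $C_1\Delta\le a\le3$,*
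$$m_1(a)\ge e^{s+ca}\mu,\qquad m_1(a)^2/m_2(a)\ge c\rho/\Delta^2 .$$

*Proof.* Suppose first that the noise level is unknown. Then $m_1(a)=m_2(a)=\Phi(a/\sigma)$ and $\mu=\nu=\Phi(b)$, where $\Phi$ is the Gaussian distribution function. Both ratios are at least $1/2$, and $\rho\le\Delta^2$. On $[0,3]$ we have $\ln(m_1(a)/\mu)\ge c'a-b$. Since $s+b\lesssim\Delta$, the claim follows for large $C_1$.

Now suppose the noise level is known. Let $a\in[0,3]$ and $\tau=t-a$. For $j=0,1,2$,
$$\mathbb E\big[(Z-\tau)^j\mathbf 1\{Z>\tau\}\big]=\frac{e^{-\tau^2/2}}{\sqrt{2\pi}}\int_0^\infty u^je^{-\tau u-u^2/2}\,du\asymp\frac{e^{-\tau^2/2}}{(1+t)^{j+1}} .$$
These three quantities are $m_1'(a)$, $m_1(a)$ and $m_2(a)$. Since $|\tau|\le\max\{t,3\}$,
$$\frac{m_1(a)^2}{m_2(a)}\gtrsim\frac{e^{-t^2/2}}{1+t}\gtrsim e^{-t^2}=\frac\rho{\Delta^2}.$$
Taking $a=b$ gives the bound on $\mu^2/\nu$.

We also have $m_1'/m_1\gtrsim1+t$, so $\ln(m_1(a)/\mu)\ge c'(1+t)(a-b)$ for $a\ge b$. Put $w=s^2/\rho$. Then
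$$e^{t^2}=1+\frac w{\ln(e+w)}\gtrsim\sqrt{e+w}.$$
Hence $1+t^2\gtrsim\ln(e+w)$, which gives $s\lesssim(1+t)\Delta$. Since $b\lesssim\Delta$, the claim again follows for large $C_1$. ∎

For $g\in\mathcal G$, define the demands and their total overrun by
$$X_Q^\pm(g)=\sum_{i\in Q}\psi\big(\pm(y_i-g(x_i))\big),\qquad \Gamma(g)=\sum_{Q,\pm}\big(X_Q^\pm(g)-NP(Q)\mu\big)_+^2 .$$

**Claim 2.** *There is a random variable $\xi\ge0$ with $\mathbb E\xi\lesssim\Delta^2$ such that, simultaneously for all $g\in\mathcal G$,*
$$\|g-f_0\|^2\le\xi+\frac{C\rho\,\Gamma(g)}{ne^{2s}\mu^2}.$$

*Proof.* With $c$ from Claim 1, choose $c_1>0$ so that $e^{-ca}\le1-2c_1a$ on $[0,3]$. Consider those levels $a_j=2^jC_1\Delta$, $j\ge0$, that are at most 3. Call $(Q,\pm,j)$ *exceptional* if
$$\sum_{i\in Q}\psi(\pm\sigma Z_i+a_j)\le(1-c_1a_j)\,nP(Q)\,m_1(a_j).$$
This event does not involve $g$.

For independent nonnegative variables $Y_i$, Maurer (2003) gives
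$$\Pr\Big\{\sum Y_i\le\sum\mathbb EY_i-u\Big\}\le\exp\Big(-\frac{u^2}{2\sum\mathbb EY_i^2}\Big).$$
By Claim 1, a triple is therefore exceptional with probability at most
$$\exp\Big(-\frac{c_1^2a_j^2\,nP(Q)\,m_1(a_j)^2}{2m_2(a_j)}\Big)\le\exp(-c'4^j).$$
Let $\xi_0$ be $K^{-1}$ times the sum of $a_j^2$ over the exceptional triples. Then $\mathbb E\xi_0\lesssim\Delta^2$.

Fix $g$, $Q$ and a sign. Either $a_Q^\pm<C_1\Delta$, or $a_j\le a_Q^\pm<2a_j$ for some level $j$. In the second case $\pm(y_i-g(x_i))\ge\pm\sigma Z_i+a_j$ for all $i\in Q$. If $(Q,\pm,j)$ is not exceptional, Claim 1 gives
$$X_Q^\pm(g)-NP(Q)\mu\ge nP(Q)\,m_1(a_j)\big(1-c_1a_j-e^{-ca_j}\big)\ge c_1a_j\,nP(Q)\,e^s\mu .$$
Summing over the three possibilities yields
$$\frac1K\sum_{Q,\pm}(a_Q^\pm)^2\lesssim\Delta^2+\xi_0+\frac{\rho^2\,\Gamma(g)}{Ke^{2s}\mu^2}.$$
Now use (4) and $K\asymp n\rho$. ∎

Let $g+v$ be an interpolant in the model, and suppose $\mathcal E$ holds. The residuals $y_i-g(x_i)$ are then entries of $v$ at distinct sites. So (2) gives $\Gamma(g)\le100N\nu$. By the two claims,
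$$\|g-f_0\|^2\le\xi+C\rho\,\nu/\mu^2\le\xi+C'\Delta^2 .$$
Hence $R_n\lesssim\Delta^2$. The bound $R_n\lesssim1$ was noted in A.1. ∎

### A.3 Proof of Theorem 1: Lower Bound

Let $\mathcal F$ fit $N$ samples. Write $D_{f,\sigma}$ for the law of one observation $(x,y)$.

**Claim 3 (Nested Samples).** *Let $(f_1,\sigma_1)$ and $(f_2,\sigma_2)$ be random admissible pairs taking finitely many values. Let $\Pi_1\subset\Pi_2$ be random finite sets. Suppose that for each $k$, given $(f_k,\sigma_k)$ and $|\Pi_k|$, the set $\Pi_k$ is an i.i.d. sample from $D_{f_k,\sigma_k}$. If*
$$\Pr\{n\le|\Pi_1|\le|\Pi_2|\le N\}\ge0.95\quad\text{and}\quad\Pr\{\|f_1-f_2\|\ge\epsilon\}\ge\tfrac14,$$
*then $R_n(\mathcal F)\ge\epsilon^2/40$.*

*Proof.* A model that fits $N$ samples also fits fewer. So with probability at least $0.25-0.05-0.1=0.1$, both displayed events hold and some $f\in\mathcal F$ interpolates $\Pi_2$.

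When $|\Pi_k|\ge n$, choose a uniformly random $n$-subset of $\Pi_k$. It is an $n$-sample from $D_{f_k,\sigma_k}$. On the event above, $f$ interpolates both subsets, and $\|f-f_1\|^2+\|f-f_2\|^2\ge\epsilon^2/2$. Taking expectations of the two worst-interpolant errors gives $2R_n(\mathcal F)\ge0.1\,\epsilon^2/2$. ∎

**A family of targets.** Let $\delta_0\le1$ be a small constant, and let $0<\delta\le\delta_0$. Divide $[0,1]^d$ into $M=\lfloor(\delta_0/\delta)^{1/\beta}\rfloor^d$ congruent boxes. In box $j$, place a rescaled copy $\chi_j$ of a fixed smooth bump, with $0\le\chi_j\le\delta$ and $\|\chi_j\|^2\asymp\delta^2/M$. Then
$$f_\omega=\sum_j\omega_j\chi_j\in\mathcal H^\beta\qquad\text{for every }\omega\in\{\pm1\}^M .$$
Write $D_\omega=D_{f_\omega,1}$. Since $f_\omega^2$ does not depend on $\omega$, the density of $D_\omega$ depends on $\omega$ only through the factor $e^{f_\omega(x)y}$.

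Draw $\omega$ uniformly. Let $\Pi_1$ be either an $n_1$-sample from $D_\omega$ or a Poisson process with intensity $n_1D_\omega$. Fix $\tau\ge0$ and let $T=\{(x,y):|y|\ge\tau\}$. Using fresh randomness, draw $\omega'$ from the posterior of $\omega$ given $\Pi_1\cap T$. Then
$$(\omega',\Pi_1\cap T)\ \text{ has the same law as }\ (\omega,\Pi_1\cap T).\tag{5}$$

**Claim 4.** *Put $q=1+d/(2\beta)$. If $(n_1/n)(\delta^2/\rho)^qe^{-\tau^2/4}$ is below a small constant, then $\|f_\omega-f_{\omega'}\|\ge c\delta$ with probability at least $1/4$.*

*Proof.* By symmetry, $D_\omega(T)$ does not depend on $\omega$. The posterior is therefore proportional to $\exp(\sum_j\omega_jU_j)$, where
$$U_j=\sum_{(x,y)\in\Pi_1\cap T}\chi_j(x)\,y .$$
Hence
$$\Pr\{\omega_j\ne\omega_j'\}=\tfrac12\big(1-\mathbb E\tanh^2U_j\big)\ge\tfrac12\big(1-\mathbb EU_j^2\big).$$

Let $\alpha=n_1\max_j\mathbb E[\chi_j(x)^2y^2\mathbf 1_T]$, which does not depend on $\omega$. Given $\omega$, the variance of $U_j$ is at most $\alpha$. Its mean is also at most $\alpha$ in absolute value, because
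$$\big|\mathbb E\big[\chi_j(x)y\ \big|\ \omega,x,|y|\big]\big|=\chi_j(x)|y|\tanh\big(\chi_j(x)|y|\big)\le\chi_j(x)^2y^2 .$$
We have $\mathbb E[y^2\mathbf 1_T\mid x]\lesssim e^{-\tau^2/4}$ and $\rho^q=1/n$. So
$$\alpha\lesssim n_1\delta^{2+d/\beta}e^{-\tau^2/4}=(n_1/n)(\delta^2/\rho)^qe^{-\tau^2/4}.$$
Under the hypothesis, $\mathbb EU_j^2\le\alpha+\alpha^2\le0.1$. The fraction of coordinates where $\omega$ and $\omega'$ differ then has mean at least $0.45$. It is at least $1/4$ with probability at least $(0.45-0.25)/0.75>1/4$. ∎

**Step 1: the term $\rho$.** Take $\tau=0$ and $\delta=c\sqrt\rho$ with $c$ small. Let $\Pi_1=\Pi_2$ be an $n$-sample from $D_\omega$. By (5) and Claims 3 and 4, $R_n(\mathcal F)\gtrsim\rho$. This proves the theorem when $s\le\sqrt\rho$.

From now on let $s>\sqrt\rho$. Replace $s$ by $\min\{s,\sqrt{\ln n}\}$. This preserves $ne^s\le N$ and changes $\min\{1,\Delta^2\}$ by at most a constant factor. We use Poisson processes $\Pi_1,\Pi_2$ with expected sizes
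$$n_1=ne^{s/3},\qquad n_2=ne^{2s/3}.$$
By Chebyshev's inequality, the size condition in Claim 3 fails with probability at most $18/(ns^2)\le18/(n\rho)$, which tends to zero.

**Step 2: known noise level.** Put $\Lambda=\ln(e+s^2/\rho)$. Considering $s\le1$ and $s>1$ separately shows that $s\le\Lambda$ and $s^2\lesssim\Lambda$. Set
$$\tau^2=4(q+1)\Lambda,\qquad\delta=cs/\tau,$$
where $c\le1/6$ is a small constant. Then $\delta\le\delta_0$, and
$$(n_1/n)(\delta^2/\rho)^qe^{-\tau^2/4}\le e^\Lambda\,c^{2q}e^{q\Lambda}\,e^{-(q+1)\Lambda}=c^{2q}.$$
So Claim 4 applies to a Poisson process $\Pi_1$ with intensity $n_1D_\omega$.

Outside $T$, the density ratio $dD_\omega/dD_{\omega'}$ is at most $e^{2\delta\tau}\le n_2/n_1$. We can therefore obtain $\Pi_2$ from $\Pi_1$ by adding a conditionally independent Poisson process with the nonnegative intensity
$$(n_2-n_1)D_{\omega'}\ \text{ on }T,\qquad n_2D_{\omega'}-n_1D_\omega\ \text{ on }T^c .$$

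We check the law of $\Pi_2$. By (5), given $\omega'$, the process $\Pi_2\cap T$ is Poisson with intensity $n_2D_{\omega'}$ on $T$. Next condition on $\omega$, $\omega'$ and all points in $T$. Then $\Pi_1\cap T^c$ is still Poisson with intensity $n_1D_\omega$, because $\omega'$ was drawn without looking at it. So $\Pi_2\cap T^c$ is Poisson with intensity $n_2D_{\omega'}$ on $T^c$, a law that depends only on $\omega'$.

Thus, given $\omega'$, the whole of $\Pi_2$ is Poisson with intensity $n_2D_{\omega'}$. Claim 3 gives $R_n(\mathcal F)\gtrsim\delta^2\asymp s^2/\Lambda$.

**Step 3: unknown noise level.** Completing the square shows that the density ratio of $\mathcal N(0,1)$ to $\mathcal N(u,1+\delta)$ has maximum $\sqrt{1+\delta}\,e^{u^2/(2\delta)}$. Hence, as measures,
$$\mathcal N(0,1)\le e^\delta\,\mathcal N(u,1+\delta)\qquad\text{whenever }|u|\le\delta .\tag{6}$$
Take $\delta=\min\{s,1\}/3$ and the constant targets $0$ and $\delta$. Then $n_1D_{0,1}\le n_2D_{\delta,\sqrt{1+\delta}}$. Poisson processes with these two intensities can be nested, and Claim 3 gives $R_n(\mathcal F)\ge\delta^2/40$. ∎

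### A.4 Proof of Theorem 2

Here $s=t=0$, $\Delta^2=\rho$ and $\mu\asymp\nu\asymp1$. The fitting property was proved in A.2.

Let $f=g+v\in\mathcal F$ and suppose $\mathcal E$ holds. Since $\psi$ is 1-Lipschitz,
$$X_Q^\pm(g)\le\sum_{z\subset Q}\psi(\pm v_z)+\sum_{i\in Q}|y_i-f(x_i)| .$$
By (2) and the Cauchy–Schwarz inequality,
$$\Gamma(g)\le200n\nu+4\big(\max_Qn_Q\big)\,nL(f)\lesssim n+nL(f)/\rho .$$
Claim 2 gives $\|g-f_0\|^2\le\xi+C\rho+CL(f)$ for all $f\in\mathcal F$ at once. Together with A.1, this proves the theorem. ∎

### A.5 Proof of Theorem 3

By the homeomorphism described after (3), we may work with $f=g+v$ on the open convex set $\{\gamma<1\}$.

**Part 1.** Suppose the samples occupy distinct sites, which has probability at least $1-1/n$. The derivative of $L$ with respect to the weight at the site of $x_i$ is $2(f(x_i)-y_i)/n$. All these derivatives vanish at a local minimum.

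**Part 2.** Take $g=g_0$ and store the residuals in $v$, as in A.2. The function $u\mapsto\mathbb E|Z+u|$ is even and has second derivative at most 1. So $\sum_i|y_i-g_0(x_i)|$ has mean at most $n\sqrt{2/\pi}+nb^2$, where $nb^2\lesssim K$. Its variance is at most $2n$. Also,
$$\mathbb E\sum_Q\Big(\sum_{i\in Q}\big(y_i-g_0(x_i)\big)\Big)^2\le\sum_Q\big(2nP(Q)+(nP(Q)b)^2\big)\lesssim n .$$
For large $C_*$, the inequalities of Chebyshev and Markov show that, with probability at least $0.9$, this construction gives an interpolant with $\gamma<1$.

Along the segment from any point to this interpolant, the loss is $(1-\lambda)^2$ times its initial value, for $\lambda\in[0,1]$. Pulling the segment back gives the required path.

**Part 3.** Suppose $\mathcal E$ holds, and let $g+v$ be any interpolant with $\gamma<1$. Put $u=\|g-g_0\|$. Let $W_Q$ be the sum of $|v_z|$ over those sites of $Q$ that contain no sample. We first show that little weight is left for these sites.

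The weight at the site of $x_i$ has absolute value
$$|Z_i+(f_0-g)(x_i)|\ge|Z_i|+\operatorname{sign}(Z_i)\,(f_0-g)(x_i).$$
Let $(e_l)$ be an $L^2(P)$-orthonormal basis of the piecewise polynomials, and define
$$\xi_1=C_*\sqrt n+\Big|\sum_i\big(|Z_i|-\sqrt{2/\pi}\big)\Big|+\Big|\sum_i\operatorname{sign}(Z_i)(f_0-g_0)(x_i)\Big|,$$
$$\xi_2=\Big(\sum_l\Big(\sum_i\operatorname{sign}(Z_i)\,e_l(x_i)\Big)^2\Big)^{1/2}.$$
These satisfy $\mathbb E\xi_1^2\lesssim n$ and $\mathbb E\xi_2^2\lesssim nK\asymp n^2\rho$. From $|v|_1<B$ and the Cauchy–Schwarz inequality,
$$\sum_QW_Q\le\xi_1+C_*K+\xi_2u .$$
Split $W_Q=W_Q'+W_Q''$ into nonnegative parts with $\sum_QW_Q'\le\xi_1$ and $\sum_QW_Q''\le C_*K+\xi_2u$.

Put $Z_Q=\sum_{i\in Q}Z_i$. Summing the weights in a cell gives
$$n_Qa_Q^\pm\le\Big|\sum_{i\in Q}(f_0-g)(x_i)\Big|\le|I_Q(v)|+|Z_Q|+W_Q'+W_Q''.$$
If $0\le a\le3$ and $a\le p_1+p_2$ with $p_1,p_2\ge0$, then $a^2\le ap_1+3p_2$, and so $a^2\le p_1^2+6p_2$. Apply this with $p_2=W_Q''/n_Q$. Using (4), $n_Q\asymp1/\rho$ and $\sum_QI_Q(v)^2<C_*n$, we obtain
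$$u^2\lesssim\rho+\frac\rho n\Big(\sum_QZ_Q^2+\xi_1^2\Big)+\frac{\xi_2u}n .$$
Absorbing the last term gives
$$u^2\lesssim\rho+\frac\rho n\Big(\sum_QZ_Q^2+\xi_1^2\Big)+\frac{\xi_2^2}{n^2}.$$
The right side does not depend on the interpolant, and its expectation is $O(\rho)$. Part 1 and A.1 complete the proof. ∎

### A.6 Proof of Theorem 4

We build a chain of nested samples whose targets alternate while the noise level slowly increases.

Put $s=\ln(N/n)\ge\ln16$ and $\delta=\eta/(16A+4)\le1/4$. Let $J$ be the largest even integer with $J\delta\le s-\ln4$. Then $J\delta\ge s/2-1/2\ge s/4$, and $J\ge2$. For $0\le j\le J$, set
$$n_j=2ne^{j\delta},\qquad\sigma_j=(1+\delta)^{j/2},\qquad f_j=\begin{cases}0&j\text{ even},\\ \delta\sigma_{j-1}\varphi&j\text{ odd}.\end{cases}$$
Since $|f_{j+1}-f_j|\le\delta\sigma_j$, inequality (6) gives $n_jD_{f_j,\sigma_j}\le n_{j+1}D_{f_{j+1},\sigma_{j+1}}$. So there are nested Poisson processes $\Pi_0\subset\dots\subset\Pi_J$ with these intensities.

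Let $\widetilde\Pi_j$ be $\Pi_j$ with its labels divided by $\sigma_j$. Given its size, $\widetilde\Pi_j$ is a sample with unit noise and target $0$ or $\delta\varphi/\sqrt{1+\delta}$. The numbers
$$\Omega_j=\Omega^*(\Pi_j)=\sigma_j\,\Omega^*(\widetilde\Pi_j)$$
are nondecreasing in $j$.

We have $n_0=2n$ and $n_J\le N/2$. By Chebyshev's inequality, all sizes lie in $[n,N]$ except with probability $2/n+2/N\le0.04$. Both $\widetilde\Pi_0$ and $\widetilde\Pi_J$ have pure noise labels. By Condition 1, with probability at least $3/4$, all sizes lie in $[n,N]$ and
$$B_0\le\Omega_0\le\Omega_J\le\sigma_Je^{As}B_0 .$$
On this event,
$$\sum_{j<J}\ln\frac{\Omega_{j+1}}{\Omega_j}\le\frac{J\delta}2+As\le J\delta\Big(4A+\frac12\Big).$$
The summands are nonnegative. So at least $J/2$ indices $j$ satisfy
$$\ln\frac{\Omega_{j+1}}{\Omega_j}\le\delta(8A+1)<\frac\eta2\le\ln(1+\eta).$$

For each such $j$, choose an interpolant $f$ of $\Pi_{j+1}$ with $\Omega(f)\le(1+\eta)\Omega_j$. It is within a factor $1+\eta$ of the least complexity for both $\Pi_j$ and $\Pi_{j+1}$. Moreover, $\|f_j-f_{j+1}\|\ge\delta\sigma_{j+1}\|\varphi\|/(1+\delta)$. Hence for some $k\in\{j,j+1\}$,
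$$\Big\|\frac f{\sigma_k}-\frac{f_k}{\sigma_k}\Big\|\ge\frac{\delta\|\varphi\|}{2(1+\delta)}\ge\frac{\eta\|\varphi\|}{40A+10}.$$

Call $k$ *bad* if $|\Pi_k|\in[n,N]$ and $\widetilde\Pi_k$ has an interpolant with the two properties in the theorem. Each bad index accounts for at most two values of $j$. So with probability at least $3/4$ there are at least $J/4$ bad indices. Some fixed $k$ is therefore bad with probability at least $3J/(16(J+1))\ge1/8$. Conditioning on $|\Pi_k|$ gives the required size $m$. ∎

## B. Prior Arts

### B.1 Generalization of Interpolants

Writing an interpolant as a smooth function plus narrow spikes is an established idea (Belkin et al., 2019; Chhor et al., 2022; Haas et al., 2023). In those works an estimator selects the smooth part. In a BCN the smooth part is free, and the need to fit the data determines it. Mücke & Steinwart (2019) show that one ReLU architecture can contain both optimal and very poor interpolants. Madhow & Wang (2026) prove that a *random* interpolant generalizes when a smaller network explains the labels.

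The worst interpolant in a norm ball was studied by Zhou et al. (2020) and Koehler et al. (2021). Their bounds for Gaussian linear models are the closest predecessors of Theorem 2.

Theorem 4 has predecessors for specific norms. Zhou et al. compute the cost of exceeding the least Euclidean norm by a fixed factor in their model. Glasgow et al. (2023) find a related effect for margins. Haas et al. (2023) prove inconsistency for overfitting estimators whose Sobolev norm is within a constant factor of the minimum. Gastpar et al. (2024) prove general limits of a different kind, on the uniform tightness of generalization bounds. We know of no earlier result that determines the worst-interpolant risk optimized over all model classes.

### B.2 Sources of the Techniques

Accepting a regression function when its residuals pass local tests of signs or sums follows Davies & Kovac (2001). The bump family in A.3 is the standard one from Assouad's method (Tsybakov, 2009).

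The use of extreme Gaussian observations to gain a logarithm has counterparts in robust statistics. Ma et al. (2024) obtain a rate of the form $s^2/\ln n$ for a Gaussian mean when data are missing not at random. Luo & Gao (2024) find confidence intervals of length $1/\sqrt{\ln n}$ when the contamination level is unknown. Nesting Poisson processes by domination of their intensities is classical. What we add is the reduction from interpolation capacity to nested samples, the resampling of the target from the extreme labels alone, and the alternating chain in A.6.
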